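# The Inner-Product Complexity of Agnostically Learning Halfspaces with Margin Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shalev-Shwartz, Shamir and Sridharan showed that halfspaces with margin $\mu$ can be agnostically learned to excess error $\epsilon$ at a cost that depends on the dimension only through the price of an inner product. We determine how many inner products are needed when they are the learner's only access to the instances. Up to logarithmic factors the answer is $1/(\mu^4\epsilon^2)$, provided that $\epsilon\le c$ and $\mu\le c/\log^{3/2}(1/\epsilon)$ for a small constant $c$. The lower bound needs no complexity assumption. It holds for improper learners with unlimited examples and computation, even if they must classify only one point. The matching algorithm reads roughly an $\epsilon^2$ fraction of the Gram matrix of its sample, although its other computations take time exponential in $1/\mu^2$. In contrast, we show that for small $\epsilon$ the piecewise-linear transfer function of slope $L\ge1$ requires $(L/\epsilon)^4$ inner products up to logarithmic factors, so for that class computing the whole Gram matrix is essentially optimal.

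## 1 Introduction

A kernel method never sees the coordinates of its instances. It sees labels, and it pays for inner products. When the instances are strings, trees or graphs, these payments can dominate the cost of learning. This paper asks how few of them suffice for classification with a margin and arbitrary label noise.

Let $\mathcal X$ be the unit ball of a Hilbert space, and let $\mathcal D$ be an unknown distribution over $\mathcal X\times\{\pm1\}$. For a possibly randomized classifier $h$, write $\mathrm{err}(h)=\Pr[h(\mathbf x)\ne y]$. The margin error rate of a unit vector is

$$\mathrm{err}_\mu(\mathbf w)=\Pr[\,y\langle \mathbf w,\mathbf x\rangle\le\mu\,].\tag{1}$$

The learner must find a classifier $h$, not necessarily a halfspace, with

$$\mathrm{err}(h)\le\inf_{\|\mathbf w\|=1}\mathrm{err}_\mu(\mathbf w)+\epsilon.\tag{2}$$

Shalev-Shwartz, Shamir and Sridharan [13] achieve (2) in time $O(\kappa m^2)$, where $\kappa$ is the price of an inner product and the sample size $m$ is exponential in $1/\mu$. They ask how far their bound can be improved. We study the coefficient of $\kappa$.

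If other computation is free, this coefficient can be made polynomial. Margin bounds [2] show that $O(\mu^{-2}\epsilon^{-2})$ examples suffice, and their Gram matrix has $O(\mu^{-4}\epsilon^{-4})$ entries. One can do better by first projecting the sample onto the span of $\tilde O(\mu^{-2}\epsilon^{-1})$ random examples, as in Balcan, Blum and Vempala [1]. This takes $\tilde O(\mu^{-4}\epsilon^{-3})$ inner products, which is the best bound we know to follow from earlier work. For arbitrary learners, the only earlier lower bound we know is the sample complexity, of order $\mu^{-2}\epsilon^{-2}$.

The closest work is that of Cesa-Bianchi, Mansour and Shamir [4], who prove lower bounds on the number of kernel evaluations needed to minimize convex losses. These include a bound of order $\epsilon^{-4}$ for the absolute loss. Fernandez, Woodruff and Yasuda [8] obtain tight bounds for kernel ridge regression and clustering. In both papers the algorithm must return a solution of a prescribed form, such as a vector of coefficients. An improper learner is harder to bound, because it can wait for the test point and then inspect only the relevant part of the data. For example, on data made of orthogonal clusters, one row of the Gram matrix is enough for a prediction.

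We close the gap between the upper and lower bounds, up to logarithmic factors. The main ingredients are:

- The hard distribution is a noisy sparse parity problem. A majority vote correlates with the parity, a connection used in hardness proofs by Kalai et al. [12] and, in a related form, by Daniely [5]. Here the obstacle is lack of information.
- Almost all inner products in this distribution are zero, so the learner can identify only a few examples. This counting step follows [4]. We show that, although the learner chooses these examples adaptively, they contain no short even cover in the sense of [7].
- The learner's advantage is then essentially a polynomial in the noise parameter with a zero of high order. The maximum modulus principle turns this into the right dependence on $\epsilon$. This step is in the spirit of work on bounded independence with noise [10] and on the Fourier spectrum of decision trees [15].
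- The algorithm combines an enumeration of candidates [3, 11] and projections onto random examples [1] with multilevel Monte Carlo estimation [9]. Most examples are compared with only a few others.

### 1.1 Main Results

A *learner* is a randomized procedure with access to an unlimited sequence of independent examples from $\mathcal D$. It reads labels for free. It can access the instances only by adaptive queries, each of which returns the exact inner product of two instances. After training it receives a test instance, may make further queries involving the test and training instances, and predicts a label.

The learner has *cost* $Q$ if training and **one** prediction together always use at most $Q$ queries. The training examples and the coins used in training determine a randomized classifier $h$. Success probabilities refer to these examples and coins.

Our main theorem is the lower bound.

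**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le c$ and $0<\mu\le c/\log^{3/2}(1/\epsilon)$. Let $\mathcal X$ be the unit ball of $\mathbb R^n$, where $n=\lfloor1/\mu^2\rfloor$. If a learner of cost $Q$ satisfies (2) with probability at least $1/10$ for every $\mathcal D$, then*

$$Q\ge\frac{c}{\mu^4\,\epsilon^2\,\log^6(1/\epsilon)}.$$

For fixed small $\epsilon$, the optimal cost is therefore $\Theta(\mu^{-4})$, the square of the sample complexity. The bound also holds when the oracle is known to compute the Gaussian kernel (Appendix A). The next theorem shows that the dependence on $\epsilon$ is tight as well, up to logarithms.

**Theorem 2** *Let $\mu\in(0,1]$, let $\epsilon,\delta\in(0,1/2]$, and put $\Lambda=\log(2/(\mu\epsilon\delta))$. For every $\mathcal D$, the algorithm of Section 2.2 satisfies (2) with probability at least $1-\delta$. It has cost*

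$$O\!\left(\frac{\Lambda^2\log^2(1/\epsilon)}{\mu^4\,\epsilon^2}\right),$$

*uses $O(\Lambda\log(1/\epsilon)/(\mu\epsilon)^2)$ examples, and performs $\exp(O(\Lambda/\mu^2))$ other arithmetic operations. It outputs a halfspace whose weight vector is a signed sum of at most $3/\mu^2$ instances.*

The arithmetic cost is higher than that of [13]. For learners that output a halfspace, time $\exp(\mu^{-2+o(1)})$ is necessary under the randomized Exponential Time Hypothesis [6].

The analysis in [13] goes through transfer functions. For $\phi:\mathbb R\to[0,1]$, let $H_\phi$ be the class of randomized classifiers that predict $+1$ with probability $\phi(\langle\mathbf w,\mathbf x\rangle)$, where $\|\mathbf w\|\le1$. A learner *learns $H_\phi$ to accuracy $\epsilon$* if, in every dimension and for every $\mathcal D$, it achieves $\mathrm{err}(h)\le\inf_{g\in H_\phi}\mathrm{err}(g)+\epsilon$ with probability at least $1/10$. We consider the sigmoid of [13] and the piecewise-linear function of [14]:

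$$\phi_{\rm sig}(a)=\frac1{1+e^{-a/\sigma}},\qquad \phi_{\rm pw}(a)=\min\{1,\max\{0,\tfrac12+La\}\}.$$

**Corollary 1** *For a small enough absolute constant $c>0$, if $\epsilon\le c$ and $\sigma\le c/\log^{5/2}(1/\epsilon)$, then learning $H_{\phi_{\rm sig}}$ to accuracy $\epsilon$ has cost at least $c/(\sigma^4\epsilon^2\log^{10}(1/\epsilon))$.*

**Theorem 3** *For a small enough absolute constant $c>0$, if $\epsilon\le c$ and $L\ge1$, then learning $H_{\phi_{\rm pw}}$ to accuracy $\epsilon$ has cost at least*

$$\frac{c\,L^4}{\epsilon^4\log^7(1/\epsilon)}.$$

By [14, Theorem 1], empirical risk minimization on $O(L^2/\epsilon^2)$ examples learns $H_\phi$ for every $L$-Lipschitz $\phi$. It needs only the Gram matrix, so Theorem 3 is tight up to its logarithmic factor.

Learning $H_{\phi_{\rm pw}}$ with $L=1/(2\mu)$ is a standard way to obtain (2). Theorems 2 and 3 show that this route loses a factor of about $1/\epsilon^2$ in inner products.

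## 2 The Construction and the Algorithm

### 2.1 The hard distribution

Fix integers $s,d$ and orthonormal vectors $\mathbf e_{p,i}$ for $p\in[s]$ and $i\in[d]$. An instance is generated from independent uniform *indices* $i_1,\dots,i_s\in[d]$ and *signs* $\xi_1,\dots,\xi_s\in\{\pm1\}$:

$$\mathbf x=\frac1{\sqrt s}\sum_{p=1}^s\xi_p\,\mathbf e_{p,i_p}.$$

We call $i_p$ the index in *part* $p$. Given a hidden array $u\in\{\pm1\}^{s\times d}$, define

$$b_p=\xi_pu_{p,i_p},\qquad S=\sum_pb_p,\qquad\chi_u(\mathbf x)=\prod_pb_p.$$

For $\beta\in[-1,1]$, the distribution $\mathcal D_{u,\beta}$ draws the label so that $\mathbb E[y\mid\mathbf x]=\beta\chi_u(\mathbf x)$.

For every $u$, the $b_p$ are independent uniform signs. The unit vector $\mathbf w_u=(sd)^{-1/2}\sum_{p,i}u_{p,i}\mathbf e_{p,i}$ satisfies

$$\langle\mathbf w_u,\mathbf x\rangle=\frac{S}{s\sqrt d}.\tag{3}$$

Two random instances are orthogonal except with probability at most $s/d$, so identifying an example takes about $d/s$ queries. We will show that about $d/\beta^2$ examples must be identified before even one label can be predicted. All our lower bounds follow from this.

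**Lemma 1** *Let $0<\epsilon\le|\beta|\le1$, let $s\ge16\log_2(10/\epsilon)$, and let $d\ge400s$ be even. For every learner of cost*

$$Q\le\frac{d^2}{20000\,s\,\beta^2}$$

*there is an array $u$ such that, under $\mathcal D_{u,\beta}$,*

$$\Pr[\mathrm{err}(h)\le\tfrac12-\epsilon]\le0.015.$$

### 2.2 The algorithm

Let $\ell(a)=\min\{1,\max\{0,1-a\}\}$ and $r(\mathbf v)=\mathbb E\,\ell(y\langle\mathbf v,\mathbf x\rangle)$. The halfspace defined by $\mathbf v$ has error at most $r(\mathbf v)$.

The algorithm builds a finite set of candidate vectors and estimates $r$ for all of them at once. It starts with a crude estimate, obtained by projecting the candidates onto a few random instances called *landmarks*. It then adds corrections that use more and more landmarks. The later corrections cost more per example, but they have smaller variance and need fewer examples.

For a large absolute constant $C$, set

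$$k=\lfloor3/\mu^2\rfloor,\qquad K=\lceil C\Lambda/\mu^2\rceil,\qquad J=\lceil\log_2(1/\epsilon)\rceil,\qquad M=\frac{200(J+1)K}{\epsilon^2}.$$

For $0\le j\le J$, let $N_j=2^jK$ and $n_j=\lceil2^{-j}M\rceil$. Write $N=N_J$, so that $K/\epsilon\le N\le2K/\epsilon$.

**Algorithm 1** Multilevel Selection of a Halfspace

1. Draw a sample $A$ of $N$ examples and, independently, landmarks $\mathbf z_1,\dots,\mathbf z_N$. Query all inner products among these $2N$ instances.
2. Let $W$ consist of the vectors of norm at most $3/\mu$ that are sums of at most $k$ terms $y\mathbf x$ with $(\mathbf x,y)\in A$. Repetitions and the empty sum are allowed.
3. Let $P_i$ be the orthogonal projection onto the span of $\mathbf z_1,\dots,\mathbf z_i$, with $P_0=0$. For $j<J$, let $T_j$ be the random projection $P_I$, where $I$ is uniform on $\{0,\dots,N_j-1\}$. Let $T_J$ be the identity.
4. For each $j=0,\dots,J$, perform $n_j$ independent trials. Each trial draws a fresh example $(\mathbf x,y)$ and fresh projections, and computes, for all $\mathbf v\in W$,
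$$\Delta_j(\mathbf v)=\ell(y\langle T_j\mathbf v,\mathbf x\rangle)-\ell(y\langle T_{j-1}\mathbf v,\mathbf x\rangle).$$
The second term is omitted when $j=0$.
5. Let $\hat r(\mathbf v)$ be the sum over $j$ of the average of the $n_j$ values of $\Delta_j(\mathbf v)$. Output the halfspace defined by a minimizer of $\hat r$ over $W$.

One set of queries serves all the candidates. Indeed, $\langle P_i\mathbf v,\mathbf x\rangle=\mathbf g_{\mathbf v}^{\top}G^{+}\mathbf g_{\mathbf x}$, where $G^+$ is the pseudoinverse of the Gram matrix of the first $i$ landmarks, and $\mathbf g_{\mathbf v},\mathbf g_{\mathbf x}$ list the inner products of $\mathbf v,\mathbf x$ with those landmarks. Only $\mathbf g_{\mathbf x}$ needs new queries. At level $J$ we also compare $\mathbf x$ with the instances of $A$. A trial at level $j$ therefore takes at most $2N_j$ queries.

## 3 Proofs

We use the standard fact that a sum of $t\ge2$ independent uniform signs, with $t$ even, is zero with probability at least $1/\sqrt{2t}$.

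### 3.1 Proof of Theorem 1 and Corollary 1

Let $s$ be the least odd integer that is at least $16\log_2(10/\epsilon)$. Let $d$ be the largest even integer strictly below $1/(\mu s)^2$, and put

$$\beta=(-1)^{(s-1)/2}\,4\epsilon\sqrt{2s}.$$

If $c$ is small enough, then $\epsilon\le|\beta|\le1$ and $d\ge1/(2\mu^2s^2)\ge400s$. The dimension $sd$ is at most $n$.

Since $S$ is odd, (3) gives $|\langle\mathbf w_u,\mathbf x\rangle|>\mu$ for every instance. Write $S'=S-b_1$, which is even. Averaging over $b_1$ gives $\mathbb E_{b_1}[b_1\,\mathrm{sgn}(S)]=\mathbf 1(S'=0)$. When $S'=0$, the product $b_2\cdots b_s$ equals $(-1)^{(s-1)/2}$. Hence

$$\mathbb E[y\,\mathrm{sgn}(S)]=|\beta|\Pr[S'=0]\ge4\epsilon,$$

and so $\mathrm{err}_\mu(\mathbf w_u)\le\frac12-2\epsilon$.

A learner as in the theorem thus achieves $\mathrm{err}(h)\le\frac12-\epsilon$ with probability at least $1/10$ for every $u$. By Lemma 1,

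$$Q>\frac{d^2}{20000\,s\,\beta^2}=\Omega\!\left(\frac1{\mu^4\epsilon^2s^6}\right).$$

This proves Theorem 1.

For Corollary 1, take $\mu=\sigma\ln(1/\epsilon)$. If $y\langle\mathbf w,\mathbf x\rangle>\mu$, the sigmoid classifier defined by $\mathbf w$ errs on $(\mathbf x,y)$ with probability at most $\epsilon$. Learning $H_{\phi_{\rm sig}}$ to accuracy $\epsilon$ therefore gives (2) with excess error $2\epsilon$, and Theorem 1 applies. ∎

### 3.2 Proof of Theorem 3

Let $s$ be the least even integer that is at least $16\log_2(10/\epsilon)$. Let $d$ be the largest even integer not exceeding $L^2/(128\epsilon^2s^3)$, and put $\beta=(-1)^{(s-2)/2}$ and $\lambda=L/(2s\sqrt d)$. For small enough $c$,

$$d\ge400s,\qquad 4\epsilon\sqrt{2s}\le\lambda\le8\epsilon\sqrt{2s}\le1/s.$$

Replace each instance of $\mathcal D_{u,\beta}$ by $\tilde{\mathbf x}=(\mathbf x,1)/\sqrt2$. A new inner product is determined by the corresponding old one, so Lemma 1 still applies. The vector $\tilde{\mathbf w}=(\mathbf w_u,-1/L)/\sqrt2$ has norm at most $1$, and (3) gives

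$$\phi_{\rm pw}(\langle\tilde{\mathbf w},\tilde{\mathbf x}\rangle)=\lambda\max\{S,0\}=\tfrac\lambda2(S+|S|).$$

Write $S''=S-b_1-b_2$, which is even. Then

$$\mathbb E_{b_1,b_2}[\,b_1b_2|S|\,]=\tfrac14\big(|S''+2|-2|S''|+|S''-2|\big)=\mathbf 1(S''=0).$$

When $S''=0$, the product $b_3\cdots b_s$ equals $\beta$. Thus $\mathbb E[y|S|]=\Pr[S''=0]\ge1/\sqrt{2s}$. Also $\mathbb E[y]=\mathbb E[yS]=0$. The classifier in $H_{\phi_{\rm pw}}$ defined by $\tilde{\mathbf w}$ therefore has error

$$\tfrac12-\mathbb E\big[y\big(\phi_{\rm pw}(\langle\tilde{\mathbf w},\tilde{\mathbf x}\rangle)-\tfrac12\big)\big]\le\frac12-\frac{\lambda}{2\sqrt{2s}}\le\frac12-2\epsilon.$$

Lemma 1 gives $Q>d^2/(20000s)=\Omega(L^4/(\epsilon^4s^7))$. ∎

### 3.3 Proof of Lemma 1

**Two test points.** Train the learner once. Then run it, with independent prediction coins, on two independent test examples $(\mathbf x,y)$ and $(\mathbf x',y')$. This experiment makes at most $2Q$ queries. Let $g\in\{\pm1\}$ be the product of the two predictions, and let $\mathbb P_u,\mathbb E_u$ refer to the experiment under $\mathcal D_{u,\beta}$.

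The two runs are independent given $h$, and the test labels are never read. Hence

$$\mathbb E_u\big[(1-2\,\mathrm{err}(h))^2\big]=\mathbb E_u[g\,yy']=\beta^2\,\mathbb E_u[g\,\chi_u(\mathbf x)\chi_u(\mathbf x')].\tag{4}$$

We bound the average of (4) over $u$.

**A more informative oracle.** An example is *open* once its indices and signs have been revealed, and *closed* before that. The two test instances are opened at the start, without their labels.

All instances have norm $1$, so only queries on distinct examples matter. Replace each such query by $s$ *comparisons*, the $p$-th of which asks whether the two examples have the same index in part $p$. After each comparison we apply two rules:

- If the answer is yes, open whichever of the two examples is still closed. The common index is revealed first. It is called the *forced* index of each newly opened example.
- Open any closed example that has now taken part in $d/2$ comparisons.

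The unforced indices of the newly opened examples are revealed one at a time, example by example, and then their signs are revealed. Every example has at most one forced index.

This information determines the requested inner product: either all $s$ answers are no and it is zero, or both examples are open. The *transcript* consists of the learner's coins, the labels it has read, the answers to comparisons, and everything revealed.

Put $m=d/(400\beta^2)$. The number of comparisons is at most

$$2sQ\le md/25.\tag{5}$$

Under $\mathbb P_u$, the indices and the label of a training example are independent and uniform. Given them, its signs have density $1+\beta y\chi_u(\mathbf x)$ with respect to the uniform distribution. Signs enter the transcript only after the indices of the same example have been revealed.

Consequently, just before a comparison or the revelation of an unforced index, the transcript constrains an unrevealed index only through at most $d/2$ negative answers. This gives the following property.

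$(*)$ *At each such moment, conditionally on the transcript and on all other indices, an unrevealed index is uniform on a set of at least $d/2$ values.*

A nonempty set of examples is an *even cover* if, in every part, each value of the index occurs an even number of times in the set. Let $\mathcal G$ be the event that at most $m$ examples are opened and no set of at most $d/64$ open examples is an even cover. The transcript determines whether $\mathcal G$ holds.

**Lemma 2** *For every $u$, $\mathbb P_u[\mathcal G^c]\le2\cdot2^{-s/8}$.*

**Proof** Let $Y$ count the positive answers to comparisons that involve a closed example. By $(*)$, each such comparison is positive with conditional probability at most $2/d$. By (5),

$$\mathbb E_u[2^Y]\le(1+2/d)^{md/25}\le e^{0.08m}\le2^{m/8}.$$

Thus $Y\le m/4$ except with probability $2^{-m/8}$.

The first rule opens at most $2Y$ examples. The second opens at most $2(md/25)/(d/2)\le m/4$. Since $m\ge s\ge8$, the two test examples add at most $m/4$. So at most $m$ examples are opened, except with probability $2^{-s/8}$.

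Number the examples in order of opening, and fix a set $B\subseteq\{1,\dots,\lfloor m\rfloor\}$ of size $t\le d/64$. Call an index of a member of $B$ a *repeat* if an earlier member of $B$ has the same index in the same part. If all members of $B$ are opened and form an even cover, then every part has at least $t/2$ repeats. At most $t$ of the repeats are forced, so at least $st/2-t\ge st/4$ are unforced.

When an unforced index is revealed, the indices of all earlier members are already known. By $(*)$, it is a repeat with conditional probability at most $2t/d$. By successive conditioning, any $q$ prescribed positions are all unforced repeats with probability at most $(2t/d)^q$. There are $2^{st}$ sets of positions, so $B$ is an even cover with probability at most

$$2^{st}(2t/d)^{st/4}=(32t/d)^{st/4}.$$

There are at most $(em/t)^t$ sets $B$ of size $t$. Using $32t/d\le1/2$ and $\beta^{-2}\le\epsilon^{-2}\le2^{s/8}$, we get

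$$\frac{em}{t}\left(\frac{32t}{d}\right)^{s/4}\le\frac{64em}{d}\,2^{-s/4}\le\frac{2^{-s/4}}{2\beta^2}\le\frac{2^{-s/8}}2.$$

The sum of the $t$-th powers of this bound over $t\ge1$ is at most $2^{-s/8}$. ∎

**Lemma 3** *With $\operatorname{avg}_u$ denoting the uniform average over arrays,*

$$\Big|\operatorname{avg}_u\mathbb E_u\big[\mathbf 1_{\mathcal G}\,g\,\chi_u(\mathbf x)\chi_u(\mathbf x')\big]\Big|\le4\cdot2^{-d/128}.$$

**Proof** Let $\mathbb P_0,\mathbb E_0$ refer to the same experiment with uniform labels that are independent of the instances. This law does not depend on $u$. Let $R$ be the set of training examples that are opened.

The indices, the training labels and the coins have the same law under $\mathbb P_u$ and $\mathbb P_0$. Given them, the sign vectors of different examples are independent, and the experiment reads a sign vector only when it opens that example. The density of the transcript under $\mathbb P_u$ with respect to $\mathbb P_0$ is therefore $\prod_{j\in R}(1+\beta y_j\chi_u(\mathbf x_j))$.

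It follows that the quantity to be bounded is $|F(\beta)|$, where

$$F(\zeta)=\mathbb E_0\Big[\mathbf 1_{\mathcal G}\,g\cdot\operatorname{avg}_u\Big(\chi_u(\mathbf x)\chi_u(\mathbf x')\prod_{j\in R}\big(1+\zeta y_j\chi_u(\mathbf x_j)\big)\Big)\Big].$$

This is a polynomial in the complex variable $\zeta$.

Expand the product. Each term of degree $t$ contains the product of $\chi_u$ over $t+2$ open examples. Its average over $u$ vanishes unless these examples form an even cover. By the definition of $\mathcal G$, the coefficient of $\zeta^t$ is zero whenever $t+2\le d/64$. So $F$ has a zero of order at least $d/64-2$ at the origin.

Next fix $u$. Under $\mathbb P_0$, when the signs of a training example are revealed, $y_j\chi_u(\mathbf x_j)$ is a uniform sign independent of the past. Its factor thus has conditional mean squared modulus

$$\tfrac12|1+\zeta|^2+\tfrac12|1-\zeta|^2=1+|\zeta|^2.$$

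The product of the first $\min\{|R|,\lfloor m\rfloor\}$ factors therefore has mean squared modulus at most $(1+|\zeta|^2)^m$. On $\mathcal G$ this is the whole product. By Cauchy–Schwarz,

$$|F(\zeta)|\le e^{m|\zeta|^2/2}.$$

Divide $F$ by $\zeta^{\lceil d/64-2\rceil}$ and apply the maximum modulus principle on the disc of radius $2|\beta|$. This gives

$$|F(\beta)|\le2^{2-d/64}\,e^{2m\beta^2}=4\cdot2^{-d/64}\,e^{d/200}\le4\cdot2^{-d/128}.\qquad∎$$

We can now finish the proof of Lemma 1. By Lemmas 2 and 3, the average of (4) over $u$ is at most

$$2\cdot2^{-s/8}+4\cdot2^{-d/128}\le6\cdot2^{-s/8}\le0.06\,\epsilon^2.$$

Choose an array $u$ for which (4) is at most this value. If $\mathrm{err}(h)\le\frac12-\epsilon$, then $(1-2\,\mathrm{err}(h))^2\ge4\epsilon^2$. By Markov's inequality, this has probability at most $0.015$. ∎

### 3.4 Proof of Theorem 2

Put $H=k\ln(N+1)+\ln(6/\delta)$. Since $\ln(N+1)=O(\Lambda+\ln C)$, we can choose the absolute constant $C$ so that

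$$18/\mu^2+4H\le K.\tag{6}$$

There are at most $(N+1)^k$ sequences of at most $k$ positions in $A$, so $|W|e^{-H}\le\delta/6$. The first lemma is a standard compression argument.

**Lemma 4** *With probability at least $1-\delta/6$, some $\mathbf v\in W$ satisfies $r(\mathbf v)\le\inf_{\|\mathbf w\|=1}\mathrm{err}_\mu(\mathbf w)+\epsilon/2$.*

**Proof** Fix a unit vector $\mathbf w^*$ whose margin error is within $\epsilon/4$ of the infimum. Define

$$U(\mathbf v)=\{(\mathbf x,y):\ y\langle\mathbf w^*,\mathbf x\rangle>\mu,\ \ y\langle\mathbf v,\mathbf x\rangle\le1\}.$$

Then $r(\mathbf v)\le\mathrm{err}_\mu(\mathbf w^*)+\mathcal D(U(\mathbf v))$.

Start from $\mathbf v=0$. As long as $A$ contains an example $(\mathbf x,y)\in U(\mathbf v)$, add $y\mathbf x$ to $\mathbf v$. After $t$ steps,

$$\mu t\le\langle\mathbf w^*,\mathbf v\rangle\le\|\mathbf v\|\le\sqrt{3t}.$$

The process therefore stops within $k$ steps, at a vector $\mathbf v\in W$ for which $A$ misses $U(\mathbf v)$.

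Now fix a sequence of at most $k$ positions. The vector $\mathbf v$ that it defines is independent of the remaining examples. The probability that $\mathcal D(U(\mathbf v))>\epsilon/4$ while all of these examples miss $U(\mathbf v)$ is at most $e^{-\epsilon(N-k)/4}$, which is at most $e^{-H}$ by (6). A union bound over the sequences completes the proof. ∎

The second lemma controls the variance of the corrections. Define

$$\rho_i(\mathbf v)=\mathbb E_{\mathbf x}\min\{1,\langle\mathbf v-P_i\mathbf v,\mathbf x\rangle^2\}.$$

**Lemma 5** *With probability at least $1-\delta/6$, every $\mathbf v\in W$ satisfies $\sum_{i=0}^{N-1}\rho_i(\mathbf v)\le K$.*

**Proof** Condition on $A$ and fix $\mathbf v\in W$. Let

$$X_i=\min\{1,\langle\mathbf v-P_i\mathbf v,\mathbf z_{i+1}\rangle^2\}=\min\{1,\langle\mathbf v,\mathbf z_{i+1}-P_i\mathbf z_{i+1}\rangle^2\}.$$

The vectors $\mathbf z_{i+1}-P_i\mathbf z_{i+1}$ are pairwise orthogonal and have norm at most $1$. By Bessel's inequality, $\sum_iX_i\le\|\mathbf v\|^2\le9/\mu^2$.

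Given the first $i$ landmarks, $X_i$ has mean $\rho_i(\mathbf v)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, the conditional mean of $e^{-X_i}$ is at most $e^{-\rho_i(\mathbf v)/2}$. Therefore

$$\mathbb E\exp\Big(\tfrac12\sum_i\rho_i(\mathbf v)-\sum_iX_i\Big)\le1.$$

By Markov's inequality, $\sum_i\rho_i(\mathbf v)\le18/\mu^2+2H\le K$ except with probability $e^{-H}$. Take a union bound over $W$. ∎

Condition on a sample $A$ and landmarks for which both lemmas hold, and fix $\mathbf v\in W$. The expectations of the corrections telescope, so $\mathbb E\,\hat r(\mathbf v)=r(\mathbf v)$.

The function $\ell$ is $1$-Lipschitz with values in $[0,1]$. For $j<J$, Lemma 5 therefore gives

$$\mathbb E\big[\big(\ell(y\langle T_j\mathbf v,\mathbf x\rangle)-\ell(y\langle\mathbf v,\mathbf x\rangle)\big)^2\big]\le\frac1{N_j}\sum_{i<N_j}\rho_i(\mathbf v)\le2^{-j}.$$

For $j=J$ the left side is zero. It follows that $\mathbb E[\Delta_j(\mathbf v)^2]\le6\cdot2^{-j}$ for $j\ge1$, and the same bound is trivial for $j=0$.

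Thus $\hat r(\mathbf v)-r(\mathbf v)$ is a sum of independent centered terms of total variance at most $6(J+1)/M$. Each term has absolute value at most $2/n_J\le4/(\epsilon M)$. By Bernstein's inequality,

$$\Pr\big[|\hat r(\mathbf v)-r(\mathbf v)|>\epsilon/4\big]\le2\exp\left(-\frac{\epsilon^2M}{32\,(6(J+1)+1/3)}\right)\le2e^{-K}.$$

A union bound over $W$ adds at most $\delta/3$ to the failure probability. Outside the failure events, the selected vector $\hat{\mathbf v}$ satisfies $r(\hat{\mathbf v})\le\min_{\mathbf v\in W}r(\mathbf v)+\epsilon/2$. Together with Lemma 4, this gives (2).

The number of queries, including one prediction, is at most

$$4N^2+\sum_{j=0}^J2n_jN_j+k=O(J^2K^2/\epsilon^2).$$

The number of examples is $2N+\sum_jn_j=O(JK/\epsilon^2)$. The other work is $(N+1)^k\,\mathrm{poly}(K/\epsilon)=\exp(O(\Lambda/\mu^2))$. ∎

## 4 Discussion

In the range covered by Theorem 1, the coefficient of $\kappa$ in the bound of [13] can be reduced to $\mu^{-4}\epsilon^{-2}$ and no further, up to logarithmic factors. Improper learning does not lower this number, and neither does postponing work until the test point arrives. The lower bounds concern learners that treat the kernel as a black box. They do not restrict a learner that can read the coordinates of the instances.

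Several questions remain. We do not know whether the optimal number of inner products can be combined with the $\exp(\tilde O(1/\mu))$ running time of [13]. For the sigmoid, Corollary 1 and empirical risk minimization leave the dependence on $\epsilon$ between about $\epsilon^{-2}$ and $\epsilon^{-4}$. The proof of Theorem 3 uses the kink of $\phi_{\rm pw}$ and does not settle this case. Finally, our hard distribution has noisy labels, and it would be interesting to know whether a single prediction needs about $\mu^{-4}$ inner products even on separable data.

## A The Gaussian Kernel

Theorem 1 remains true, with a smaller constant $c$, when the oracle is known to compute $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$ and the margin is measured in the feature space of this kernel. For unit vectors,

$$\exp(-\|\mathbf x-\mathbf x'\|^2/2)=e^{-1}\sum_{j\ge0}\frac{\langle\mathbf x,\mathbf x'\rangle^j}{j!}.$$

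A kernel value is thus determined by one ordinary inner product, so Lemma 1 applies to this oracle.

The expansion also shows that the feature vector of $\mathbf x$ has $e^{-1/2}\mathbf x$ as an orthogonal component. Hence some unit vector in the feature space computes $e^{-1/2}\langle\mathbf w_u,\mathbf x\rangle$. Running the proof of Theorem 1 with $\sqrt e\,\mu$ in place of $\mu$ gives the claim.
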